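# A Short Proof of the Lower Bound for Distributed Uniformity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed uniformity testing, each of $k$ players draws $q$ samples from a distribution on $n$ elements and sends one bit to a referee, who must tell whether the distribution is uniform or $\varepsilon$-far from uniform. Meir, Minzer and Oshman showed that every decision rule requires $q=\Omega(\min\{\sqrt{n/k},\,n/k\}/\varepsilon^2)$.

We give a short, self-contained proof. Their method expands a player's message in the Fourier basis and counts patterns of collisions among the samples. We remove the message with one application of Cauchy–Schwarz, and Bernoulli's inequality then makes the counting unnecessary. The proof covers shared randomness and longer messages. One further lemma gives their lower bounds for the AND and threshold rules, in slightly stronger form.

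**Keywords:** distributed computing, uniformity testing, lower bounds

## 1 Introduction

A uniformity tester receives samples from an unknown distribution on $n$ elements. It should accept the uniform distribution, and reject every distribution at $\ell_1$ distance at least $\varepsilon$ from it. On a single machine this takes $\Theta(\sqrt n/\varepsilon^2)$ samples [8].

**Distributed uniformity testing.** Suppose that $k$ players draw $q$ samples each, and each sends one bit to a referee. Fischer, Meir and Oshman [5] showed that this can reduce the number of samples per player. Meir, Minzer and Oshman [7] then proved a lower bound that holds for every decision rule.

Their main step bounds the mean squared change in a player's bit when the uniform distribution is randomly perturbed. Their approach fixes part of each sample, takes the Fourier transform of the message in the remaining part, counts the "evenly covered" multisets of samples, and sums over the Fourier levels. The proceedings version carries this out for a weaker, first-moment estimate [7, Lemma 5.1]. The estimate that the theorem needs [7, Lemma 4.2] is deferred to a full version.

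**Our techniques.** We work with the correlation between two perturbed distributions. It has the closed form $(1+u)^q-1$, where $u$ is proportional to the inner product of the perturbations. We split it into the linear term $qu$ and a remainder. The linear term is bounded by Bessel's inequality. The remainder is *nonnegative*, so we only need to bound its average, which is a one-line calculation.

**Contributions.** We give a new proof of the main theorem of [7].

**Theorem 1.1.** *Let $n\ge2$ be even and $0<\varepsilon\le1$. Suppose that $k$ players, each drawing $q$ samples and sending $r\ge 1$ bits, test $\varepsilon$-uniformity with any decision rule, possibly using shared randomness. Then, with $k'=(2^r-1)k$,*
$$q\ \ge\ \frac1{36\,\varepsilon^2}\min\left\{\sqrt{\frac n{k'}},\ \frac n{k'}\right\}.$$

The case $r=1$ is [7, Theorem 6.1], the formal version of [7, Theorem 1.1]. General $r$ gives [7, Theorem 6.4]. The construction in [7] also needs $\varepsilon\le1$, and takes $n$ to be a power of two. Odd $n$ is treated in Section 6.2.

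For one-bit messages and $k=O(n)$, the bound is $\Omega(\sqrt{n/k}/\varepsilon^2)$. The informal statement in [7] gives this expression for all $k\le n/\varepsilon^2$. That wider range goes beyond their formal theorem, and we show in Section 6.2 that it cannot hold.

We also treat local decision rules. Throughout, $\log$ is to base 2.

**Theorem 1.2.** *Let $n\ge2$ be even, $k\ge2$, and let $T$ be an integer with $1\le T\le(80\,\varepsilon\log k)^{-2}$. Every $\varepsilon$-uniformity tester that uses the $T$-threshold rule has*
$$q=\Omega\left(\frac{\sqrt n}{T\,\varepsilon^2\log^{3/2}k}\right).$$

The case $T=1$ is the AND rule, and gives [7, Theorem 1.2] with $\log^{3/2}k$ in place of $\log^2k$. General $T$ gives [7, Theorem 1.3], without the assumption $k\le\sqrt n$.

The proof of Theorem 1.1 consists of Fact 2.1, Claim 3.1, Lemma 4.1 and Section 6.1. Lemma 4.2 is needed only for Theorem 1.2.

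### 1.1 Related Work

The closest work is [7]. We keep its hard distributions, which are due to Paninski [8]. We also keep its plan of adding up the players' divergences for each fixed perturbation, which appears earlier in Acharya, Canonne and Tyagi [1]. Up to constants, the statement of Lemma 4.1 is that of [7, Lemma 4.2]. The observation that local rules force biased bits is also from [7].

The individual tools are standard. Passing to pairwise correlations by Cauchy–Schwarz is familiar from statistical query lower bounds; see Szörényi [10] and Feldman et al. [4], who also treat one-bit sampling. Brennan et al. [3] split likelihood ratios into low-degree and high-degree parts. The formula for the correlation and the bound on its average are the usual second-moment calculation [6, 8], and our bound on the remainder is Schur's test. What we add is the observation that removing just the linear term leaves a kernel for which Schur's test gives the right answer.

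For one sample per player, a general theory is developed in [2]. Szabó, Vuursteen and van Zanten [9] prove a Gaussian analogue of the one-bit theorem using strong data processing inequalities. Vuursteen [11] transfers Gaussian bounds to discrete distributions when $kn\log n=o(\sqrt q)$. These results do not cover the full range of Theorem 1.1.

## 2 Preliminaries

**Distributed testers.** Each player draws $q$ independent samples and sends a message that depends only on these samples and on random coins, which may be shared. The referee sees the messages and the coins. It must accept the uniform distribution with probability at least $2/3$, and reject each $\varepsilon$-far distribution with probability at least $2/3$. Under the *$T$-threshold rule*, each player either raises an alarm or does not, and the referee rejects exactly when there are at least $T$ alarms.

**Independent messages.** For distributions $P,Q$ on a finite set, with $P$ positive, let
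$$\chi^2(Q\|P)=\sum_y\frac{(Q(y)-P(y))^2}{P(y)}=\mathbb E_P[(Q/P)^2]-1 .$$

**Fact 2.1.** *Let $P=\prod_jP_j$ and $Q=\prod_jQ_j$ be product distributions, and let $D=\sum_j\chi^2(Q_j\|P_j)$. Then $(Q(A)-P(A))^2\le D$ for every event $A$.*

*Proof.* By independence, $\mathbb E_P[(Q/P)^2]=\prod_j(1+\chi^2(Q_j\|P_j))\le e^D$. The difference $Q(A)-P(A)$ is the covariance of $1_A$ and $Q/P$ under $P$, so Cauchy–Schwarz gives
$$(Q(A)-P(A))^2\le P(A)(1-P(A))(e^D-1).\tag{1}$$
If $D\le1$, the right side is at most $(e^D-1)/4\le D$. If $D>1$, the claim is trivial. ∎

**Notation.** The uniform distribution is denoted by $\mu$. Expectations and variances are over independent uniform variables unless stated otherwise.

## 3 The Hard Distributions

Write $n=2m$ and identify the domain with $[m]\times\{-1,1\}$. For $z\in\{-1,1\}^m$, define
$$h_z(i,s)=sz_i,\qquad \nu_z(x)=\frac{1+\varepsilon h_z(x)}n .$$
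Each $\nu_z$ is a distribution with $\|\nu_z-\mu\|_1=\varepsilon$. The likelihood ratio of $q$ samples $X=(X_1,\dots,X_q)$ is
$$L_z(X)=\prod_{\ell=1}^q\bigl(1+\varepsilon h_z(X_\ell)\bigr).$$
Let $K(z,w)=\mathbb E_X[(L_z-1)(L_w-1)]$, and write $\langle z,w\rangle=\sum_i z_iw_i$.

**Claim 3.1.** $K(z,w)=\bigl(1+2\varepsilon^2\langle z,w\rangle/n\bigr)^q-1$.

*Proof.* For one uniform sample, $\mathbb E[h_z]=\mathbb E[h_w]=0$ and $\mathbb E[h_zh_w]=2\langle z,w\rangle/n$. The samples are independent, so $\mathbb E[L_z]=\mathbb E[L_w]=1$ and $\mathbb E[L_zL_w]=(1+2\varepsilon^2\langle z,w\rangle/n)^q$. ∎

## 4 Viewing a Player's Behavior as a Function of the Perturbation

Let $G(X)\in\{0,1\}$ be a bit computed from $q$ samples. Let $\mu(G)$ and $\nu_z(G)$ be the probabilities that $G=1$ when the samples come from $\mu$ and from $\nu_z$. We study the function
$$f(z)=\nu_z(G)-\mu(G).$$
Since $\mathbb E_X[L_z]=1$, we have
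$$f(z)=\mathbb E_X[G\,(L_z-1)]=\mathbb E_X[(G-\mu(G))(L_z-1)].\tag{2}$$

### 4.1 The Main Lemmas

The first lemma gives the bound for arbitrary decision rules.

**Lemma 4.1.** *For every $G$,*
$$\mathbb E_z[f(z)^2]\le\lambda(q)\operatorname{var}(G),\qquad\text{where}\quad\lambda(q)=\frac{2q\varepsilon^2}n+e^{q^2\varepsilon^4/n}-1 .$$

The second is useful when $G$ is very biased.

**Lemma 4.2.** *Let $t\ge2$ be an even integer, let $\varepsilon\le\rho\le1/t$, and put $p=\min\{\mu(G),1-\mu(G)\}$. Then*
$$\mathbb E_z[f(z)^2]\le(\varepsilon/\rho)^2\,e^{4q^2t^3\rho^4/n}\,p^{2-2/t}.$$

## 5 Proving the Lemmas

### 5.1 Proof of Lemma 4.1

Let $V=\mathbb E_z[f(z)^2]$. Multiplying (2) by $f(z)$ and averaging gives
$$V=\mathbb E_X\Bigl[(G-\mu(G))\cdot\mathbb E_z[f(z)(L_z-1)]\Bigr].$$
By Cauchy–Schwarz in $X$,
$$V^2\le\operatorname{var}(G)\cdot\mathbb E_{z,w}[f(z)f(w)K(z,w)].\tag{3}$$
Put $a=2q\varepsilon^2/n$, and write $K(z,w)=a\langle z,w\rangle+R(z,w)$.

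*The linear term.* The coordinate functions $z_1,\dots,z_m$ are orthonormal, so by Bessel's inequality,
$$\mathbb E_{z,w}[f(z)f(w)\langle z,w\rangle]=\sum_{i=1}^m\bigl(\mathbb E_z[f(z)z_i]\bigr)^2\le V.$$

*The remainder.* For $u\ge-1$ we have $1+qu\le(1+u)^q\le e^{qu}$. Apply this to Claim 3.1, with $u=2\varepsilon^2\langle z,w\rangle/n$. The first inequality shows that $R\ge0$. Since $\mathbb E_w\langle z,w\rangle=0$, the second shows that for every $z$,
$$\mathbb E_w[R(z,w)]\le\mathbb E_w[e^{a\langle z,w\rangle}]-1=(\cosh a)^m-1\le e^{q^2\varepsilon^4/n}-1,$$
where we used $\cosh a\le e^{a^2/2}$. Now $R$ is symmetric and nonnegative, and $f(z)f(w)\le\frac12(f(z)^2+f(w)^2)$. Therefore
$$\mathbb E_{z,w}[f(z)f(w)R(z,w)]\le\mathbb E_{z,w}[f(z)^2R(z,w)]\le\bigl(e^{q^2\varepsilon^4/n}-1\bigr)V.$$

Substituting both bounds into (3) gives $V^2\le\operatorname{var}(G)\,\lambda(q)\,V$, which proves the lemma. ∎

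### 5.2 Proof of Lemma 4.2

Replacing $G$ by $1-G$ only changes the sign of $f$, so assume $p=\mu(G)$. Let $Y$ be an independent copy of $X$, and put
$$H(X,Y)=\mathbb E_z[(L_z(X)-1)(L_z(Y)-1)].$$
By (2) and Hölder's inequality, since $t$ is even,
$$\mathbb E_z[f(z)^2]=\mathbb E[G(X)G(Y)H(X,Y)]\le p^{2-2/t}\,\bigl(\mathbb E[H^t]\bigr)^{1/t}.\tag{4}$$

Take independent copies $z^1,\dots,z^t$ of $z$. We compare two polynomials in $\varepsilon$:
$$\mathbb E[H^t]=\mathbb E\prod_{b=1}^t(L_{z^b}(X)-1)(L_{z^b}(Y)-1),\qquad M(\varepsilon)=\mathbb E\prod_{b=1}^tL_{z^b}(X)L_{z^b}(Y).$$
Multiply out the product defining $M$. Each term is $\varepsilon^d$ times a product of $d$ values of the functions $h_{z^b}$. Once the first coordinates of all samples are fixed, this is a monomial in independent uniform signs, so its expectation is nonnegative.

The expansion of $\mathbb E[H^t]$ keeps exactly the terms that take a nonconstant factor from each of the $2t$ likelihood ratios. These terms have $d\ge2t$, so $\varepsilon^d\le(\varepsilon/\rho)^{2t}\rho^d$. Hence
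$$\mathbb E[H^t]\le(\varepsilon/\rho)^{2t}M(\rho).\tag{5}$$

To bound $M(\rho)$, average over the $2q$ samples first:
$$M(\rho)=\mathbb E\Bigl[\Bigl(1+\frac2n\sum_{i=1}^mW_i\Bigr)^{2q}\Bigr],\qquad W_i=\mathbb E_{s}\prod_{b=1}^t(1+\rho sz_i^b)-1.$$
The base of the power is nonnegative because $\rho\le1$. The $W_i$ are independent and have mean zero. Averaging over the sign $s$ removes the odd powers of $\rho$, so $|W_i|\le\cosh(t\rho)-1\le t^2\rho^2$.

By convexity, a mean-zero variable with $|W|\le c$ satisfies $\mathbb E[e^{\theta W}]\le\cosh(\theta c)\le e^{\theta^2c^2/2}$. Thus
$$M(\rho)\le\prod_{i=1}^m\mathbb E[e^{4qW_i/n}]\le e^{4q^2t^4\rho^4/n}.$$
Together with (4) and (5), this proves the lemma. ∎

## 6 Applying the Lemmas

### 6.1 Arbitrary Decision Rules

*Proof of Theorem 1.1.* For a random $z$, the probability of rejecting $\nu_z$ exceeds the probability of rejecting $\mu$ by at least $1/3$. By averaging, we can fix all the coins so that this remains true.

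Let $P_j$ and $Q_{z,j}$ be the distributions of player $j$'s message under $\mu$ and under $\nu_z$. We discard messages that are never sent, so $P_j$ is positive. Put $D_z=\sum_j\chi^2(Q_{z,j}\|P_j)$. The messages are independent under $\mu$ and under each $\nu_z$. Applying Fact 2.1 to the event that the referee rejects, and then Jensen's inequality, gives
$$\mathbb E_z[D_z]\ge\frac19.\tag{6}$$

For the upper bound, fix $j$ and apply Lemma 4.1 to the indicator that player $j$ sends $y$. This indicator has variance $P_j(y)(1-P_j(y))$, so
$$\mathbb E_z[\chi^2(Q_{z,j}\|P_j)]\le\lambda(q)\sum_y(1-P_j(y))\le(2^r-1)\lambda(q).\tag{7}$$
Summing over $j$ and using (6), we get $k'\lambda(q)\ge1/9$.

Let $\gamma=q\varepsilon^2$. If $\gamma>\sqrt n$, the theorem holds. Otherwise, $e^x-1\le2x$ on $[0,1]$ gives $\lambda(q)\le2(\gamma+\gamma^2)/n$. Hence $\max\{\gamma,\gamma^2\}\ge n/(36k')$, and the theorem follows. ∎

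### 6.2 Extensions of Theorem 1.1

**Odd domains.** For $n=2m+1\ge3$, add one element on which every $h_z$ is zero. Claim 3.1 and both lemmas hold with the same proofs, since $m\le n/2$. Now $\|\nu_z-\mu\|_1\ge2\varepsilon/3$. Both theorems therefore hold for odd $n$ with $\varepsilon$ replaced by $3\varepsilon/2$ in their numerical hypotheses and bounds.

**Unequal numbers of samples.** If player $j$ draws $q_j$ samples and sends one bit, (6) and (7) give $\sum_j\lambda(q_j)\ge1/9$. Assume, as in [7], that every $q_j\ge1/(20\varepsilon^2)$. Then either some $q_j$ exceeds $\sqrt n/\varepsilon^2$, or $\lambda(q_j)\le42q_j^2\varepsilon^4/n$ for all $j$. In both cases $\sum_jq_j^2=\Omega(n/\varepsilon^4)$, which is the asymmetric-cost bound of [7].

**Small error probability.** Suppose the tester errs with probability at most $\delta\le1/16$. Fix the coins so that its errors on $\mu$ and on a random $\nu_z$ sum to at most $2\delta$. Then $\mu$ is rejected with probability at most $2\delta$, and at least half of the $\nu_z$ are rejected with probability at least $1/2$. For these $z$, (1) gives $(3/8)^2\le2\delta(e^{D_z}-1)$. Hence $k'\lambda(q)=\Omega(\log(1/\delta))$. For $r=1$ and $q\le\sqrt n/\varepsilon^2$, this is inequality (13) of [7].

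**Remark (the range of $k$).** The bound $\Omega(\sqrt{n/k}/\varepsilon^2)$ does not extend to all $k\le n/\varepsilon^2$, even for deterministic testers.

Fix any $n\ge2$, and let $g(\theta)=\Pr[\mathrm{Bin}(q,\theta)>q/n]$. This function is increasing, and
$$g'(1/n)=q\Pr\bigl[\mathrm{Bin}(q-1,1/n)=\lfloor q/n\rfloor\bigr]=\Omega(\sqrt q),$$
because $\lfloor q/n\rfloor$ is a mode of this binomial. Choose $q$, depending only on $n$, so that $g'(1/n)>4n^2$.

Assign $\lfloor1/\varepsilon^2\rfloor$ players to each element. Each player reports whether its element appeared more than $q/n$ times. The referee rejects if the average report of some group exceeds $g(1/n)+n\varepsilon$.

Each average has variance at most $\varepsilon^2/2$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ every average is less than $n\varepsilon$ from its mean. Under $\mu$, all the means are $g(1/n)$. An $\varepsilon$-far distribution has an element of mass at least $1/n+\varepsilon/(2n)$, and for small $\varepsilon$ its group has mean at least $g(1/n)+2n\varepsilon$. So the tester is correct with $q$ fixed as $\varepsilon\to0$, whereas $\sqrt{n/k}/\varepsilon^2\ge1/\varepsilon$.

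### 6.3 The AND Rule and Threshold Rules

*Proof of Theorem 1.2.* Fix the coins as in Section 6.1. Then (6) holds, and $\mu$ is accepted with probability at least $1/3$. Under $\mu$, let $\xi_j$ be the probability that player $j$ raises an alarm, and let $N$ be the number of alarms. By Markov's inequality and independence,
$$\frac13\le\Pr[N\le T-1]\le2^{T-1}\,\mathbb E[2^{-N}]\le2^{T-1}e^{-\sum_j\xi_j/2}.$$
Hence $\sum_j\xi_j\le3T$.

Let $p_j=\min\{\xi_j,1-\xi_j\}$. Players with $p_j=0$ send a constant and contribute nothing to $D_z$, so we omit them from the sums below. For every other player, $\chi^2(Q_{z,j}\|P_j)\le2f_j(z)^2/p_j$, where $f_j$ is the function (2) for its bit.

Take $t=2\lceil\log k\rceil\le4\log k$ and $\rho=20\varepsilon\sqrt T$. The assumption on $T$ gives $\varepsilon\le\rho\le1/t$. By concavity,
$$\sum_jp_j^{1-2/t}\le k^{2/t}(3T)^{1-2/t}\le6T.$$
Now (6) and Lemma 4.2 give
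$$\frac19\le12T\,(\varepsilon/\rho)^2\,e^{4q^2t^3\rho^4/n}=\frac3{100}\,e^{4q^2t^3\rho^4/n}.$$
Since $100/27>e$, the exponent exceeds 1. Therefore
$$q\ge\frac{\sqrt n}{2t^{3/2}\rho^2}\ge\frac{\sqrt n}{6400\,T\varepsilon^2\log^{3/2}k},$$
as claimed. ∎

## References

[1] J. Acharya, C. L. Canonne, and H. Tyagi. 2018. Distributed Simulation and Distributed Inference. arXiv:1804.06952.

[2] J. Acharya, C. L. Canonne, and H. Tyagi. 2018. Inference under Information Constraints I: Lower Bounds from Chi-Square Contraction. arXiv:1812.11476.

[3] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm. 2020. Statistical Query Algorithms and Low-Degree Tests Are Almost Equivalent. arXiv:2009.06107.

[4] V. Feldman, E. Grigorescu, L. Reyzin, S. S. Vempala, and Y. Xiao. 2013. Statistical Algorithms and a Lower Bound for Detecting Planted Cliques. In *STOC 2013*. arXiv:1201.1214.

[5] O. Fischer, U. Meir, and R. Oshman. 2018. Distributed Uniformity Testing. In *PODC 2018*, 455–464.

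[6] Yu. I. Ingster and I. A. Suslina. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[7] U. Meir, D. Minzer, and R. Oshman. 2019. Can Distributed Uniformity Testing Be Local? In *PODC 2019*. doi:10.1145/3293611.3331613.

[8] L. Paninski. 2008. A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data. *IEEE Transactions on Information Theory* 54(10), 4750–4755.

[9] B. Szabó, L. Vuursteen, and H. van Zanten. 2022. Optimal Distributed Composite Testing in High-Dimensional Gaussian Models with 1-Bit Communication. *IEEE Transactions on Information Theory*. arXiv:2012.04957.

[10] B. Szörényi. 2009. Characterizing Statistical Query Learning: Simplified Notions and Proofs. In *ALT 2009*.

[11] L. Vuursteen. 2024. Optimal Private and Communication Constraint Distributed Goodness-of-Fit Testing for Discrete Distributions in the Large Sample Regime. arXiv:2411.01275.
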